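\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\begin{center}
\Large\bf Optimal Investment as Killing: Two-Sided Ruin Bounds for Non-Markovian Risk Models in an It\^o Market
\end{center}

\begin{center}
Claude. Autonomous unpublished manuscript
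\end{center}

\begin{abstract}
The smallest ruin probability that a company can reach by investing in a financial market has mostly been studied one Markov model at a time. We bound it from both sides for any controlled cash flow whose discounted drawdown has a finite $p$th moment. Prices are continuous It\^o processes, trading is unconstrained, and trading gains affect the business only through the control. The bounds say that the risk premium acts as killing at half the squared Sharpe ratio. Suppose that $p>1$ and that the business noise and the Sharpe ratio are independent of the Brownian motion driving prices. Then, up to explicit constants and a small shift of the initial wealth, the minimal ruin probability lies between the powers $(1\pm p^{-1/2})^{2}$ of the minimal probability of ruin before killing for a company that does not invest. Without independence, for $p>2$, the powers are $1\pm2\sqrt{p-1}/p$ and the comparison is with a company that hedges in the risk-neutral market. All four powers are best possible. For an independent Black--Scholes index, a fixed stake in Cover's universal portfolio attains the limiting upper bound on the logarithmic scale when all moments are finite. For such an index we also treat stationary heavy-tailed claims, and we find the optimal decay rate for long-memory fractional Brownian cash flows.
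\end{abstract}

\section{Introduction}

Two compound Poisson models underlie much of ruin theory. In the Cram\'er--Lundberg model, an insurer collects premiums at a constant rate and pays claims at random times. In the dual risk model, see e.g.\ Avanzi et al.\ \cite{AGS}, the signs are reversed:
\begin{equation}\label{dual}
dX_{t}=-\rho\,dt+dJ_{t},\qquad X_{0}=x.
\end{equation}
Here $\rho$ is a running cost, and the positive jumps $Y_{i}$ of the compound Poisson process $J$ are profits from innovations. For either model, one would like to know how small the ruin probability can be made when the company also trades in a financial market.

Fahim and Zhu \cite{FZ} let the company in \eqref{dual} spend at a rate $C_{t}$ on research and development (R\&D), which makes profits arrive at the rate $F(C_{t})$. The company also invests in a geometric Brownian index with drift $\mu$ and volatility $\sigma$. For $F(c)=\lambda+\lambda_{1}c^{\gamma}$ with $0<\gamma<1$, they found that the minimal ruin probability is $V(x)=e^{-\beta x}$, where
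\begin{equation}\label{FZbeta}
\min_{c\geq0}\left\{(\rho+c)\beta-F(c)\left(1-\EE[e^{-\beta Y_{1}}]\right)\right\}=q,
\qquad q:=\frac{\mu^{2}}{2\sigma^{2}}.
\end{equation}
Our starting point is a second reading of this formula. Suppose that the company does not trade, and let $T_{x}$ be its ruin time. By \eqref{FZbeta}, $e^{-qt-\beta X_{t}}$ is a submartingale for every bounded R\&D strategy, and a martingale for the minimizing constant strategy. Since $X_{T_{x}}=0$, optional stopping gives
\begin{equation}\label{identity}
V(x)=L(x),\qquad\text{where}\qquad L(x):=\inf_{C}\EE\left[e^{-qT_{x}}\right]=\inf_{C}\PP(T_{x}<\zeta)
\end{equation}
and $\zeta$ is an independent exponential time with rate $q$. So in this model, access to the market is worth exactly as much as being released from all obligations at time $\zeta$. For an annual Sharpe ratio of $0.4$, the mean of $\zeta$ is $12.5$ years. We ask how much of \eqref{identity} remains true when the Poisson structure, and indeed the Markov property, is given up.

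The literature on ruin under optimal investment is organized by model. Browne \cite{Browne} solved the problem for a Brownian surplus, and Hipp and Plum \cite{HP} analyzed the Hamilton--Jacobi--Bellman equation for the Cram\'er--Lundberg model. For light-tailed claims, Gaier et al.\ \cite{GGS} identified the optimal exponent. Their equation for it is the Lundberg equation of Gerber and Shiu \cite{GS} with force of interest $q$. Exact asymptotics were then obtained by Grandits \cite{Grandits} and by Hipp and Schmidli \cite{HS}. Gaier and Grandits \cite{GG} treated regularly varying claims, and Schmidli \cite{Schmidli} treated classes of subexponential claims. K\"otter and B\"auerle \cite{KB1,KB2} studied the exponent in Markov-modulated and periodic environments. Hult and Lindskog \cite{HL} allowed general price processes, for heavy-tailed L\'evy claims over a finite horizon. A separate line of work fixes the investment strategy in advance; see Promyslov \cite{Promyslov} for a recent result on renewal models. The infinite-horizon optimality results that we know rest on a Bellman equation or on an explicit exponential martingale. Neither is at hand for a cash flow with long memory, or with dependent heavy-tailed claims.

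We show that \eqref{identity} survives as a pair of inequalities. Consider any controlled cash flow whose noise is independent of the index. For $p>1$, let $\Delta_{p}$ be a finite bound, uniform over the controls, on the $L^{p}$ norm of its largest drawdown before $\zeta$. Theorem~\ref{thm:indep} gives, for all $0<\delta\leq x$,
\begin{equation}\label{intro:main}
\left(\frac{\delta}{\Delta_{p}}\right)^{\sqrt{p}+1}L(x+\delta)^{(1+1/\sqrt{p})^{2}}
\leq V(x)\leq
\left(\frac{\Delta_{p}}{\delta}\right)^{\sqrt{p}-1}L(x-\delta)^{(1-1/\sqrt{p})^{2}}.
\end{equation}
No Markov property, stationarity or net profit condition is assumed. The lower bound holds even if the business is steered in response to the market. If all moments are finite, then $V$ and $L$ agree on the logarithmic scale, up to the shift $\delta$. This covers dual risk models with a bounded spending rate, however the profits arrive.

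Independence is not essential to the principle. Theorem~\ref{thm:general} allows several assets, a random market price of risk $\theta_{t}$, and any dependence between the business and the market. Under a risk-neutral moment condition of order $p>2$, it compares $V$ with the minimal ruin probability in the risk-neutral market with killing at rate $|\theta_{t}|^{2}/2$. The powers are then $1\pm2\sqrt{p-1}/p$. Proposition~\ref{prop:sharp} shows that none of the four powers can be improved.

For an independent Black--Scholes index with positive drift we obtain three further results. First, when all moments are finite, it is enough to put $\delta$ into Cover's universal portfolio \cite{Cover,Jamshidian}. This trading strategy uses neither $\mu$ nor any information about the business. Second, for an uncontrolled cash flow with stationary increments whose gains have all moments, the losses need only one moment of positive order, if the shift $\delta$ is replaced by $\varepsilon x$. Third, we compute explicit decay rates. For instance, for a fractional Brownian cash flow with Hurst index $H>1/2$, we find that $-\log V(x)$ is asymptotic to an explicit multiple of $x^{2/(1+2H)}$.

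Our upper bounds use the fact that a small stake becomes large except on an event of exponentially small probability. This is the asymptotic arbitrage studied by F\"ollmer and Schachermayer \cite{FS} and by Du and Neufeld \cite{DN}. The lower bounds need other ideas. In the general case we add a short position in the growth optimal portfolio. In the independent case we let a company that cannot trade simulate a market in which a given trading strategy never gains $\delta$. The extremal examples use the Neyman--Pearson argument of Kulldorff \cite{Kulldorff} and of F\"ollmer and Leukert \cite{FL}.

Our bounds do not identify constant prefactors, so the exact asymptotics cited above remain more precise where they apply. We do not treat price jumps, or business dynamics that are forced to depend on the trading gains.

The plan of the paper is the following. Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} proves the two main theorems and their sharpness. Section~\ref{sec:index} treats the universal portfolio and heavy tails, and Section~\ref{sec:rates} computes decay rates.

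\section{A General Risk Model}\label{sec:model}

Let $(\Omega,\cF,(\cF_{t}),\PP)$ satisfy the usual conditions and carry a $d$-dimensional Brownian motion $W$. The filtration may be larger than the one generated by $W$. All amounts are expressed in units of the bank account. There are $d$ risky assets with prices
\[
dS_{t}^{i}=S_{t}^{i}\Big(\mu_{t}^{i}\,dt+\sum\nolimits_{j}\sigma_{t}^{ij}\,dW_{t}^{j}\Big),
\]
where $\mu$ and $\sigma$ are predictable and $\sigma$ is invertible. Let $\theta_{t}:=\sigma_{t}^{-1}\mu_{t}$, and set
\begin{equation}
\Lambda_{t}:=\frac{1}{2}\int_{0}^{t}|\theta_{s}|^{2}ds,\qquad
B_{t}:=W_{t}+\int_{0}^{t}\theta_{s}\,ds,\qquad
R_{t}:=\int_{0}^{t}\theta_{s}\cdot dB_{s}.
\end{equation}
We assume that $\Lambda_{t}<\infty$ for all $t$. We describe a trading strategy by the process $A$ obtained by applying $\sigma^{\top}$ to the vector of invested amounts, so that the gain is $G_{t}^{A}:=\int_{0}^{t}A_{s}\cdot dB_{s}$. The set $\cA$ consists of all predictable $A$ with $\int_{0}^{t}|A_{s}|^{2}ds<\infty$ a.s.\ for every $t$.

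The business is described by a nonempty set $\cC$ of controls. Each $C\in\cC$ produces a cumulative cash flow $Z^{C}$, which is an adapted c\`adl\`ag process with $Z_{0}^{C}=0$. The wealth, the ruin time and the minimal ruin probability are
\begin{equation}
X_{t}=x+Z_{t}^{C}+G_{t}^{A},\qquad
\tau:=\inf\{t\geq0:X_{t}<0\},\qquad
V(x):=\inf_{C\in\cC,A\in\cA}\PP(\tau<\infty).
\end{equation}
We will often use that $X_{t}\geq0$ for $t<\tau$, and that $X_{\tau}\leq0$ when $\tau<\infty$. Dropping the superscript $C$, we also write
\begin{equation}
T_{y}:=\inf\{t\geq0:y+Z_{t}<0\},\qquad
Z_{t}^{\ast}:=\sup_{s\leq t}Z_{s},\qquad
D_{t}:=\sup_{r\leq s\leq t}(Z_{r}-Z_{s})
\end{equation}
for the ruin time without trading, the running maximum and the largest drawdown.

For real $u$, the process
\begin{equation}\label{kelly}
N_{t}^{(u)}:=\exp\left(uR_{t}-u^{2}\Lambda_{t}\right)
\end{equation}
satisfies $dN^{(u)}=uN^{(u)}\theta\cdot dB$. It is therefore the value of a self-financing account that starts at $1$ and holds $u$ times the growth optimal proportions. With $\cE$ denoting the stochastic exponential,
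\begin{equation}\label{deflated}
e^{\Lambda-R}N^{(u)}=\cE\Big((u-1)\int\theta\cdot dW\Big)
\end{equation}
is a positive supermartingale. Taking $u=0$ shows that $e^{\Lambda-R}$, and hence $e^{-R}$, is a positive supermartingale.

\section{Bounding the Minimal Ruin Probability}\label{sec:main}

\subsection{The General Case}

We define
\begin{equation}
\widehat{L}(x):=\inf_{C\in\cC,A\in\cA}\EE\left[e^{-R_{\tau}};\tau<\infty\right],
\qquad
\widehat{\Delta}_{p}^{\,p}:=\sup_{C\in\cC}\sup_{\nu}\EE\left[e^{-R_{\nu}}D_{\nu}^{p};\nu<\infty\right],
\end{equation}
where $\nu$ runs over all stopping times.

To interpret these quantities, write $e^{-R}=e^{\Lambda-R}e^{-\Lambda}$. When the first factor is a martingale, it is the density process of the minimal martingale measure \cite{Schweizer}, under which trading earns no premium. The second factor is the probability of not having been killed at rate $|\theta|^{2}/2$. Thus $\widehat{L}$ is the minimal probability of ruin before killing in the risk-neutral market. The proofs do not need the martingale property.

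\begin{theorem}\label{thm:general}
Let $p>2$ and assume $0<\widehat{\Delta}_{p}<\infty$. Set $\epsilon_{p}:=2\sqrt{p-1}/p$ and $c_{p}:=(p-2)/\sqrt{p-1}$. Then, for all $0<\delta\leq x$,
\begin{equation}
\left(\frac{\delta}{\widehat{\Delta}_{p}}\right)^{c_{p}}\widehat{L}(x+\delta)^{1+\epsilon_{p}}
\leq V(x)\leq
\left(\frac{\widehat{\Delta}_{p}}{\delta}\right)^{c_{p}}\widehat{L}(x-\delta)^{1-\epsilon_{p}}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $b:=\sqrt{p-1}$. Then
\begin{equation}\label{algebra}
c_{p}+\frac{1}{b}=b,\qquad \frac{c_{p}}{p}+\frac{1}{b}=\epsilon_{p}<1.
\end{equation}

\emph{Upper bound.} Take any $(C,A)$. Let $\widehat{X}$ and $\widehat{\tau}$ be its wealth and ruin time from the initial wealth $x-\delta$. A company with initial wealth $x$ uses the same $C$, follows $A$ until $\widehat{\tau}$ only, and keeps the extra $\delta$ forever in the account $N:=N^{(1/b)}$. Its wealth $X$ is positive before $\widehat{\tau}$. Gains are continuous, so for $t\geq\widehat{\tau}$,
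\begin{equation}\label{after}
X_{t}=\widehat{X}_{\widehat{\tau}-}+Z_{t}-Z_{\widehat{\tau}-}+\delta N_{t}\geq\delta N_{t}-D_{t},
\end{equation}
where left limits at time $0$ are the initial values. Hence its ruin time satisfies $\tau\geq\widehat{\tau}$, and $\delta N_{\tau}\leq D_{\tau}$ on $\{\tau<\infty\}$.

By \eqref{kelly} and \eqref{algebra}, we have at all times
\[
\left(e^{-R}\right)^{1-\epsilon_{p}}\left(e^{-R}N^{p}\right)^{c_{p}/p}\left(e^{\Lambda-R}N\right)^{1/b}
=e^{-R+\Lambda/b}N^{b}=1,
\]
and the three powers add up to one. We evaluate this identity at $\tau$ and apply H\"older's inequality on $\{\tau<\infty\}$. The expectation of the first base is at most $\EE[e^{-R_{\widehat{\tau}}};\widehat{\tau}<\infty]$, since $e^{-R}$ is a positive supermartingale. That of the second is at most $(\widehat{\Delta}_{p}/\delta)^{p}$. That of the third is at most $1$, by \eqref{deflated}. Therefore
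\[
V(x)\leq\PP(\tau<\infty)\leq(\widehat{\Delta}_{p}/\delta)^{c_{p}}\,
\EE\left[e^{-R_{\widehat{\tau}}};\widehat{\tau}<\infty\right]^{1-\epsilon_{p}},
\]
and we take the infimum over $(C,A)$.

\emph{Lower bound.} Take any $(C,A)$, with ruin time $\tau$ from the initial wealth $x$. A company with initial wealth $x+\delta$ uses the same $C$. Until $\tau$ it follows $A$ and keeps the extra $\delta$ in the short account $N:=N^{(-1/b)}$. At $\tau$ it stops all trading. Its wealth is positive before $\tau$ and, as in \eqref{after}, at least $\delta N_{\tau}-D_{t}$ for $t\geq\tau$. So its ruin time satisfies $\widehat{\tau}\geq\tau$, and $\delta N_{\tau}\leq D_{\widehat{\tau}}$ on $\{\widehat{\tau}<\infty\}$.

Let $\xi:=e^{R_{\tau}-R_{\widehat{\tau}}}$ on $\{\widehat{\tau}<\infty\}$, and $\xi:=0$ elsewhere. The supermartingale property gives $\EE[\xi|\cF_{\tau}]\leq1_{\{\tau<\infty\}}$. Let $s:=1/(1+\epsilon_{p})$. On $\{\widehat{\tau}<\infty\}$,
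\[
\xi^{s}\left(e^{-R_{\widehat{\tau}}}N_{\tau}^{p}\right)^{sc_{p}/p}\left(\xi e^{\Lambda_{\tau}-R_{\tau}}N_{\tau}\right)^{s/b}
=\xi\,e^{-(1-s)R_{\tau}+s\Lambda_{\tau}/b}N_{\tau}^{sb}
=e^{-R_{\widehat{\tau}}}.
\]
Again the three powers add up to one. The expectations of the three bases on this event are at most $\PP(\tau<\infty)$, $(\widehat{\Delta}_{p}/\delta)^{p}$ and $1$. H\"older's inequality yields
\[
\widehat{L}(x+\delta)\leq\PP(\tau<\infty)^{s}\,(\widehat{\Delta}_{p}/\delta)^{sc_{p}}.
\]
The infimum over $(C,A)$ gives the lower bound.
\end{proof}

\subsection{The Independent Case}

Trading still appears in $\widehat{L}$, because it can hedge the business. This cannot be avoided in general: the cash flow $Z=-B^{1}$ can be hedged perfectly. We now show that trading drops out altogether when there is nothing to hedge.

\begin{assumption}\label{ass:indep}
The space is a product $\Omega=\Omega'\times C_{0}([0,\infty);\mathbb{R}^{d})$ with points $(\omega',w)$. The measure $\PP$ is the product of a probability on $\Omega'$ and the Wiener measure, and $W_{t}=w_{t}$. For a filtration $(\cG_{t})$ on $\Omega'$, the filtration $(\cF_{t})$ is the usual augmentation of $\cF_{t}^{0}:=\cG_{t}\otimes\sigma(W_{s},s\leq t)$. Moreover:

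(i) $\theta$ depends only on $\omega'$ and is $(\cG_{t})$-predictable.

(ii) $\cC$ is the set of all $(\cF_{t}^{0})$-predictable processes with values in a given measurable space of actions.

(iii) Each $Z^{C}$ is $(\cF_{t}^{0})$-adapted, and there is one map $\Psi$ such that $Z_{\cdot}^{C}(\omega',w)=\Psi(\omega',C_{\cdot}(\omega',w))$ for all $C\in\cC$.
\end{assumption}

In words, the cash flow is determined by the business noise and the actions taken, while the actions may react to the market. With a single action, $Z$ is an arbitrary c\`adl\`ag process that starts at $0$ and is independent of $W$. We then call the cash flow uncontrolled.

\begin{example}\label{ex:RD}
Let $\Omega'$ carry a Poisson random measure $\Pi$ on $(0,\infty)^{3}$ with intensity $ds\,dv\,\PP(Y_{1}\in dy)$, and let the actions form a bounded interval $[0,\bar{c}]$. The R\&D model of \cite{FZ} with this budget constraint is
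\[
Z_{t}^{C}=-\int_{0}^{t}(\rho+C_{s})ds+\int y\,1_{\{s\leq t,\,v\leq\lambda_{s}\}}\Pi(ds,dv,dy),\qquad\lambda_{s}=F(C_{s}).
\]
Assumption~\ref{ass:indep} also allows $\lambda_{s}$ to be a bounded predictable functional of past spending, past profits and a random environment.
\end{example}

Let $\cC_{0}\subset\cC$ be the set of controls that do not depend on $w$, and define
\begin{equation}
L(x):=\inf_{C\in\cC_{0}}\EE\left[e^{-\Lambda_{T_{x}}};T_{x}<\infty\right],
\qquad
\Delta_{p}^{p}:=\sup_{C\in\cC_{0}}\EE\Big[\sup_{t\geq0}e^{-\Lambda_{t}}D_{t}^{p}\Big].
\end{equation}
When $\Lambda_{t}=qt$, this $L$ is the one in \eqref{identity}. In that case, since $D$ is nondecreasing,
\begin{equation}\label{zeta:bound}
\EE\Big[\sup_{t\geq0}e^{-qt}D_{t}^{p}\Big]\leq\EE\int_{0}^{\infty}qe^{-qt}D_{t}^{p}\,dt=\EE\left[D_{\zeta}^{p}\right].
\end{equation}

\begin{theorem}\label{thm:indep}
Suppose that Assumption~\ref{ass:indep} holds, that $p>1$, and that $0<\Delta_{p}<\infty$. Then, for all $0<\delta\leq x$,
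\begin{equation}
\left(\frac{\delta}{\Delta_{p}}\right)^{\sqrt{p}+1}L(x+\delta)^{(1+1/\sqrt{p})^{2}}
\leq V(x)\leq
\left(\frac{\Delta_{p}}{\delta}\right)^{\sqrt{p}-1}L(x-\delta)^{(1-1/\sqrt{p})^{2}}.
\end{equation}
\end{theorem}

The proof uses three lemmas, all under Assumption~\ref{ass:indep}. The first bounds the ruin probability of a company that keeps a separate investment account.

\begin{lemma}\label{lem:upper}
Let $a,K>0$ and $\kappa\in(0,1)$. Let $N=1+G^{A}$ be a positive account such that $N_{t}^{-a}\leq K^{a}e^{-\kappa\Lambda_{t}}M_{t}$, where $M=\cE(\int\varphi\cdot dW)$ and $\varphi\in\cA$ depends only on $\omega'$. For $C\in\cC_{0}$, $y\geq0$ and $\delta>0$, the ruin time $\tau$ of $y+Z^{C}+\delta N$ satisfies
\begin{equation}\label{upper:master}
\PP(\tau<\infty)\leq\EE\Big[1\wedge\sup_{t\geq T_{y}}e^{-\kappa\Lambda_{t}}(KD_{t}/\delta)^{a}\Big],
\end{equation}
with $\sup\emptyset=0$. If in addition $a/p<\kappa$ and $\Delta_{p}<\infty$, then
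\begin{equation}\label{upper:holder}
\PP(\tau<\infty)\leq(K\Delta_{p}/\delta)^{a}\,\EE\left[e^{-\Lambda_{T_{y}}};T_{y}<\infty\right]^{\kappa-a/p}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $g$ be the supremum in \eqref{upper:master}. It depends only on $\omega'$. On $\{\tau<\infty\}$ we have $y+Z_{\tau}\leq-\delta N_{\tau}<0$. Hence $\tau\geq T_{y}$ and $\delta N_{\tau}\leq D_{\tau}$, which gives $gM_{\tau}\geq1$. Given $\omega'$, the process $M$ is a positive martingale with mean one. By the maximal inequality, the conditional probability of ruin is at most $g$. This proves \eqref{upper:master}. On $\{T_{y}<\infty\}$,
\[
\sup_{t\geq T_{y}}e^{-\kappa\Lambda_{t}}D_{t}^{a}\leq\left(e^{-\Lambda_{T_{y}}}\right)^{\kappa-a/p}\Big(\sup_{t\geq0}e^{-\Lambda_{t}}D_{t}^{p}\Big)^{a/p}.
\]
The two powers add up to $\kappa<1$, so \eqref{upper:holder} follows from H\"older's inequality.
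\end{proof}

The second lemma says that watching a Brownian motion with any adapted drift is, for the business, only a way of randomizing. The approximation in its proof is a standard device; see e.g.\ Bou\'e and Dupuis \cite{BD}.

\begin{lemma}\label{lem:simulation}
Let $f(\omega',z)$ be a bounded measurable function of $\omega'$ and a c\`adl\`ag path $z$. Let $C\in\cC$, and let $\varphi$ be predictable with $\int_{0}^{\infty}|\varphi_{t}|^{2}dt$ bounded by a constant. Then
\begin{equation}\label{simulation}
\EE\Big[\cE\Big(\int\varphi\cdot dW\Big)_{\infty}f(\omega',Z^{C})\Big]\geq\inf_{C'\in\cC_{0}}\EE\big[f(\omega',Z^{C'})\big].
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:simulation}]
First let $\varphi=\sum_{j}\varphi_{j}1_{(t_{j},t_{j+1}]}$ be a finite sum, with $\varphi_{j}$ bounded and $\cF_{t_{j}}^{0}$-measurable. Define
\[
\Gamma(\omega',w):=\Big(\omega',\,w-\int_{0}^{\cdot}\varphi_{s}(\omega',w)ds\Big).
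\]
Solving for $w$ on one interval after another shows that $\Gamma$ is a bijection, and that $\Gamma^{-1}$ is $\cF_{t}^{0}/\cF_{t}^{0}$-measurable for every $t$. Hence $\widetilde{C}:=C\circ\Gamma^{-1}$ belongs to $\cC$. By Assumption~\ref{ass:indep}(iii), $Z^{\widetilde{C}}=Z^{C}\circ\Gamma^{-1}$.

Girsanov's theorem, applied for each fixed $\omega'$, shows that $\Gamma$ maps the measure $\cE(\int\varphi\cdot dW)_{\infty}\,d\PP$ to $\PP$. So the left-hand side of \eqref{simulation} equals $\EE[f(\omega',Z^{\widetilde{C}})]$. For each fixed $w$, the control $\widetilde{C}(\cdot,w)$ lies in $\cC_{0}$ and has the cash flow $Z^{\widetilde{C}}(\cdot,w)$. Fubini's theorem now gives \eqref{simulation}.

A general $\varphi$ is a limit in $L^{2}(d\PP\otimes dt)$ of such finite sums. The terminal values of the stochastic exponentials then converge in probability. They all have mean one, as does their limit, so they converge in $L^{1}$. Since $f$ is bounded, \eqref{simulation} passes to the limit.
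\end{proof}

In the third lemma we choose the drift so that the trading gains stay below $\delta$.

\begin{lemma}\label{lem:lower}
Let $a>1$, $\kappa:=a/(a-1)$, $x,\delta>0$ and $y:=x+\delta$. Then
\begin{equation}\label{lower:master}
V(x)\geq\inf_{C\in\cC_{0}}\EE\left[e^{-\kappa\Lambda_{T_{y}}}\left(\frac{\delta}{y+Z_{T_{y}}^{\ast}}\right)^{a};T_{y}<\infty\right].
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $f(\omega',Z)\in[0,1]$ be the integrand in \eqref{lower:master}, with $f=0$ on $\{T_{y}=\infty\}$. Fix any $C\in\cC$ and $A\in\cA$, with ruin time $\tau$ from the initial wealth $x$. Let $N:=1-G^{A}/\delta$, and let $\nu$ be the first time at which $N$ hits $0$.

On $[0,\nu)$ we have $dN=N\pi\cdot dB$ with $\pi:=-A/(\delta N)$. Put $M:=\cE(\int a\pi\cdot dW)$ on this interval. It\^o's formula and completion of the square give
\begin{equation}\label{square}
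N_{t}^{a}=M_{t}\exp\left(\int_{0}^{t}\Big(a\,\pi_{s}\cdot\theta_{s}+\frac{a(a-1)}{2}|\pi_{s}|^{2}\Big)ds\right)\geq M_{t}e^{-\kappa\Lambda_{t}},\qquad t<\nu.
\end{equation}
The integral $\int_{0}^{t}|\pi_{s}|^{2}ds$ is finite for $t<\nu$. On $\{\nu<\infty\}$ it diverges as $t\uparrow\nu$, since otherwise $\log N_{t}$ would have a finite limit. Let $\nu_{n}$ be the first time at which it reaches $n$. Then $\nu_{n}\uparrow\nu$, and $\nu_{n}<\nu$ whenever $\nu<\infty$. Set $\nu_{n}':=\nu_{n}\wedge\tau\wedge T_{y}$. Lemma~\ref{lem:simulation} with $\varphi=a\pi1_{[0,\nu_{n}']}$ gives
\begin{equation}\label{tilted}
\EE\big[M_{\nu_{n}'}f(\omega',Z^{C})\big]\geq\inf_{C'\in\cC_{0}}\EE\big[f(\omega',Z^{C'})\big].
\end{equation}

For $t<\tau$ we have $\delta N_{t}=\delta-G_{t}^{A}\leq y+Z_{t}$. By the continuity of $N$, it follows that $\delta N_{\nu_{n}'}\leq y+Z_{T_{y}}^{\ast}$ on $\{T_{y}<\infty\}$. Together with \eqref{square}, this shows that
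\[
M_{\nu_{n}'}f(\omega',Z^{C})\leq1\qquad\text{almost surely}.
\]

Now consider the event $\{\tau=\infty\}$. If $T_{y}=\infty$, then $f=0$. If $T_{y}<\infty$, then $0\leq X_{T_{y}}\leq G_{T_{y}}^{A}-\delta$, so that $\nu\leq T_{y}$. In that case $\nu_{n}'=\nu_{n}$ and $N_{\nu_{n}}\to0$, and \eqref{square} gives $M_{\nu_{n}'}\to0$. Thus the integrand on the left of \eqref{tilted} is bounded by $1$ and tends to $0$ on $\{\tau=\infty\}$. By Fatou's lemma, the upper limit of its expectation is at most $\PP(\tau<\infty)$. Since $(C,A)$ was arbitrary, \eqref{lower:master} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
For the upper bound, take $a=\sqrt{p}-1$, $\kappa=a/(a+1)$ and $N=N^{(1/(a+1))}$. Using $R=\int\theta\cdot dW+2\Lambda$ in \eqref{kelly}, we find
\[
N^{-a}=e^{-\kappa\Lambda}\,\cE\Big(-\kappa\int\theta\cdot dW\Big).
\]
Moreover, $\kappa-a/p=(1-1/\sqrt{p})^{2}$. We apply \eqref{upper:holder} with $K=1$ and $y=x-\delta$, and take the infimum over $\cC_{0}$.

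For the lower bound, take $a=\sqrt{p}+1$, $\kappa=a/(a-1)$ and $y=x+\delta$. Let $m:=\kappa+a/p=(1+1/\sqrt{p})^{2}$. On $\{T_{y}<\infty\}$ we have $y+Z_{T_{y}}^{\ast}\leq D_{T_{y}}$, and at time $T_{y}$,
\[
e^{-\Lambda}=\left(e^{-\kappa\Lambda}D^{-a}\right)^{1/m}\left(e^{-\Lambda}D^{p}\right)^{a/(pm)}.
\]
The two powers add up to less than one. For every $C\in\cC_{0}$, H\"older's inequality therefore gives
\[
L(y)^{m}\leq\Delta_{p}^{a}\,\EE\left[e^{-\kappa\Lambda_{T_{y}}}\big(y+Z_{T_{y}}^{\ast}\big)^{-a};T_{y}<\infty\right].
\]
The claim now follows from Lemma~\ref{lem:lower}.
\end{proof}

\begin{remark}
A linear exposure to the market can be removed before Theorem~\ref{thm:indep} is applied. If the cash flow contains a term $\int h\cdot dW$ with $h\in\cA$, we replace that term by $-\int h\cdot\theta\,dt$. This only shifts $A$ by $h$, and leaves $V$ unchanged.
\end{remark}

\subsection{Large Initial Wealth}

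The powers in both theorems tend to one as $p\to\infty$. This gives the asymptotic form of \eqref{identity}.

\begin{corollary}\label{cor:asymp}
Fix $\delta>0$. The following statements hold under Assumption~\ref{ass:indep}. They hold without it if $L$ and $\Delta_{p}$ are replaced by $\widehat{L}$ and $\widehat{\Delta}_{p}$.

(i) Suppose that $\Delta_{p}<\infty$ for all $p$. Then, for each $\eta\in(0,1)$ and all large $x$,
\begin{equation}
L(x+\delta)^{1+\eta}\leq V(x)\leq L(x-\delta)^{1-\eta}.
\end{equation}
In particular, $\log V(x)\sim\log L(x)$ if $L>0$ and $\log L(x+\delta)\sim\log L(x)$.

(ii) Suppose that $Z_{t}^{C}+\bar{\rho}t$ is nondecreasing for every $C$, and that $|\theta_{t}|^{2}/2\geq q_{0}$, for constants $\bar{\rho},q_{0}>0$. Then (i) applies. Moreover, if $x\geq\delta$ and $\ell_{\pm}:=-\log L(x\pm\delta)\in[3,\infty)$, then
\begin{equation}
\ell_{-}-K\sqrt{\ell_{-}\log\ell_{-}}\leq-\log V(x)\leq\ell_{+}+K\sqrt{\ell_{+}\log\ell_{+}},
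\end{equation}
where $K$ depends only on $\bar{\rho}/(q_{0}\delta)$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:asymp}]
If $\Delta_{p}=0$, there are no losses and $V=L=0$. So assume $\Delta_{p}>0$. Since $D_{T_{x}}\geq x$, we have $L(x)\leq(\Delta_{p}/x)^{p}\to0$. For (i), choose $p$ so large that the powers of $L$ are within $\eta/2$ of one. For large $x$, the constants are absorbed by $L(x\pm\delta)^{\eta/2}$.

In (ii), $e^{-\Lambda_{t}}D_{t}^{p}\leq e^{-q_{0}t}(\bar{\rho}t)^{p}\leq(\bar{\rho}p/q_{0})^{p}$. So $\Delta_{p}\leq\bar{\rho}p/q_{0}$, and the same bound holds for $\widehat{\Delta}_{p}$ by \eqref{deflated}. In both theorems, the powers of $L$ are within $3/\sqrt{p}$ of one, and the powers in the prefactors lie in $[0,2\sqrt{p}]$. With $\ell=\ell_{\pm}$, the error in $-\log V(x)$ is thus at most
\[
\frac{3\ell}{\sqrt{p}}+2\sqrt{p}\,\log^{+}\frac{\bar{\rho}p}{q_{0}\delta}.
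\]
It remains to take $p=\ell/\log\ell\in[e,\ell]$.
\end{proof}

For a Black--Scholes index with nonzero drift, part (ii) covers all the models in Example~\ref{ex:RD}, with a constant that does not depend on how the profits are generated.

\subsection{Extremal Examples}

The next result shows that the four powers cannot be improved. In particular, no single finite moment suffices for Corollary~\ref{cor:asymp}(i).

\begin{proposition}\label{prop:sharp}
Let $d=1$, let $\theta>0$ be constant, and let $y\in\{1,3\}$.

(i) For each $p>1$ and each choice of sign, there is a family of deterministic cash flows with $\Delta_{p}=1$ along which $L(y)\to0$ and $\log V(2)/\log L(y)\to(1\pm1/\sqrt{p})^{2}$.

(ii) For each $p>2$ and each choice of sign, there is a family of cash flows, with no control, that have $\widehat{\Delta}_{p}=1$ and along which $\widehat{L}(y)\to0$ and $\log V(2)/\log\widehat{L}(y)\to1\pm\epsilon_{p}$.

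(iii) For each $p>1$, there is a deterministic cash flow with $\Delta_{p}<\infty$, $L(x)=(1+x)^{-p}$ and $\limsup_{x\to\infty}\log V(x)/\log L(x)<1$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $q=\theta^{2}/2$. The families are indexed by a date $T\to\infty$. Let $\QQ$ have density $e^{qT-\theta B_{T}}$ on $\cF_{T}$, so that $B$ is a $\QQ$-Brownian motion on $[0,T]$. Suppose that $Z$ is nonincreasing and that $Z_{T}\leq-K$ on an event $E\in\cF_{T}$. For any strategy, $x+G^{A}$ stopped at $\tau\wedge T$ is then a nonnegative $\QQ$-supermartingale, and so
\begin{equation}\label{budget}
\QQ(E\cap\{\tau>T\})\leq x/K.
\end{equation}
In (i) and (ii), the two theorems give one of the two inequalities needed for each limit. We prove the other.

(i) Let $K=e^{qT/p}$ and $Z_{t}=-K1_{\{t\geq T\}}$. Then $\Delta_{p}=1$ and $L(1)=L(3)=e^{-qT}$ for large $T$. Define $h$ by $\QQ(B_{T}>h)=2/K$, so that $h\sim\theta T/\sqrt{p}$. By \eqref{budget} and the Neyman--Pearson lemma,
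\begin{equation}\label{NP}
V(2)\geq\PP(B_{T}\leq h)=\exp\left(-qT(1-1/\sqrt{p})^{2}+o(T)\right).
\end{equation}
For the other sign, let $Z_{t}=(K-4)1_{\{t\geq1\}}-K1_{\{t\geq T\}}$, which has the same $\Delta_{p}$, $L(1)$ and $L(3)$. Let $E=\{B_{T}-B_{1}\geq-h'\}$, where $\QQ(E^{c})=2/K$, so that $h'\sim\theta T/\sqrt{p}$. At time $1$ the company has $K-2$, which is the price of the claim $K1_{E}$. If it replicates this claim, it survives on $E$. Hence
\[
V(2)\leq\PP(E^{c})=\exp\left(-qT(1+1/\sqrt{p})^{2}+o(T)\right).
\]

(ii) Let $b=\sqrt{p-1}$, $K^{p-1}=e^{qT}/4$ and $\QQ(B_{T}>h)=4/K$. Then $\log K\sim qT/b^{2}$ and $\theta h\sim2qT/b$. Let $Z_{t}=-K1_{E}1_{\{t\geq T\}}$, where $E$ is either $\{B_{T}>h\}$ or $\{B_{T}<-h\}$. In both cases $\widehat{\Delta}_{p}=1$. By \eqref{budget}, every strategy with initial wealth at most $3$ has $\QQ(E\cap\{\tau\leq T\})\geq1/K$. Comparing also with $A=0$, we get
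\[
e^{-qT}/K\leq\widehat{L}(y)\leq4e^{-qT}/K,
\]
so that $-\log\widehat{L}(y)\sim qTp/b^{2}$. For the first choice of $E$, we have $V(2)\geq e^{\theta h-qT}/K$. For the second, $V(2)\leq\PP(E)\leq4e^{-\theta h-qT}/K$. These two bounds equal $\exp(-qT(1\mp1/b)^{2}+o(T))$, and $(b\mp1)^{2}/p=1\mp\epsilon_{p}$.

(iii) Let $Z_{t}=1-e^{qt/p}$. Then $\Delta_{p}\leq1$ and $L(x)=(1+x)^{-p}$. Choose $T$ so that $K:=-Z_{T}=x^{p/(p-1)}$, and $h$ so that $\QQ(B_{T}>h)=x/K$. As in \eqref{NP},
\[
-\log V(x)\leq-\log\PP(B_{T}\leq h)\sim\Big(\sqrt{qT}-\sqrt{\log(K/x)}\Big)^{2}\sim(p-1)\log x.\qedhere
\]
\end{proof}

\section{Investing in a Black--Scholes Index}\label{sec:index}

For the rest of the paper, Assumption~\ref{ass:indep} holds, $d=1$, and $\mu,\sigma>0$ are constants. Thus $\Lambda_{t}=qt$, with $q$ as in \eqref{FZbeta}.

\subsection{A Universal Strategy}

The account used in Theorem~\ref{thm:indep} depends on $\mu$, $\sigma$ and $p$. We can avoid this by using the universal portfolio of Cover \cite{Cover}, in the continuous-time form of Jamshidian \cite{Jamshidian}:
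\begin{equation}
\overline{N}_{t}:=\int_{0}^{1}\cE\Big(u\int\frac{dS}{S}\Big)_{t}du
=\int_{0}^{1}\exp\Big(u\sigma B_{t}-\frac{1}{2}u^{2}\sigma^{2}t\Big)du.
\end{equation}
This account is self-financing and is computed from the price path alone. The fraction of the account held in the index stays between $0$ and $1$. For $0<\delta\leq x$, let
\begin{equation}
\psi_{\delta}(x):=\inf_{C\in\cC_{0}}\PP\left(x-\delta+Z_{t}^{C}+\delta\overline{N}_{t}<0\text{ for some }t\right)\geq V(x).
\end{equation}
In $\psi_{\delta}$, the business never looks at market prices and the investment never looks at the business.

\begin{theorem}\label{thm:universal}
Suppose that $\Delta_{p}<\infty$ for all $p$. Then, for each $\delta>0$, each $\eta\in(0,1)$ and all large $x$,
\begin{equation}
L(x+\delta)^{1+\eta}\leq V(x)\leq\psi_{\delta}(x)\leq L(x-\delta)^{1-\eta}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
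By Corollary~\ref{cor:asymp}, only the last inequality needs a proof. Let $a$ be so large that $\alpha:=\theta/(a+4/3)\leq\sigma/2$. We restrict the integral defining $\overline{N}$ to $u\leq2\alpha/\sigma$ and apply Jensen's inequality:
\[
\overline{N}_{t}\geq\frac{2\alpha}{\sigma}\exp\Big(\alpha B_{t}-\frac{2}{3}\alpha^{2}t\Big).
\]
With $B_{t}=W_{t}+\theta t$, this gives
\begin{equation}\label{cover}
\overline{N}_{t}^{\,-a}\leq\Big(\frac{\sigma}{2\alpha}\Big)^{a}e^{-\kappa qt}\,\cE(-a\alpha W)_{t},\qquad\kappa:=\frac{a}{a+4/3}.
\end{equation}
By \eqref{upper:holder}, $\psi_{\delta}(x)$ is at most a constant times $L(x-\delta)^{\kappa-a/p}$. Choose first $a$ and then $p$ so that $\kappa-a/p>1-\eta$, and recall that $L(x)\to0$.
\end{proof}

\subsection{The Heavy-Tailed Case}

The examples in Proposition~\ref{prop:sharp} rely on payments that are exponentially large in their due date. Stationarity makes such payments too rare to matter, and the moment condition on the losses can then be almost entirely dropped.

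\begin{theorem}\label{thm:heavy}
Let $Z$ be uncontrolled, with stationary increments. Suppose that $Z_{1}^{\ast}$ has finite moments of all orders, and that $\EE[D_{1}^{r}]<\infty$ for some $r>0$. Then, for all $\varepsilon,\eta\in(0,1)$ and all large $x$,
\begin{equation}
L((1+\varepsilon)x)^{1+\eta}\leq V(x)\leq\psi_{\varepsilon x}(x)\leq L((1-\varepsilon)x)^{1-\eta}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
Put $\delta=\varepsilon x$. We fix a large $a$ and then a small $u\in(0,1)$. The letter $K$ denotes constants that do not depend on $x$. In each half of the proof we abbreviate $L:=L(y)$. This tends to $0$, because $T_{y}\to\infty$. We may assume $L>0$, since otherwise the inequality in question is immediate.

\emph{Lower bound.} Let $y=(1+\varepsilon)x$ and $n=\lceil q^{-1}\log(4/L)\rceil$. The maximum $Z_{n}^{\ast}$ is at most a sum of $n$ random variables, each distributed as $Z_{1}^{\ast}$. Markov's inequality for the moment of order $2/u$ gives
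\[
\PP(Z_{n}^{\ast}>L^{-u})\leq Kn^{2/u}L^{2}\leq L/4
\]
for large $x$. Since also $e^{-qn}\leq L/4$, we obtain
\[
\EE\left[e^{-qT_{y}};\,T_{y}<\infty,\ Z_{T_{y}}^{\ast}\leq L^{-u}\right]\geq L/2.
\]
Lemma~\ref{lem:lower} and Jensen's inequality now give
\[
V(x)\geq\left(\frac{\delta}{y+L^{-u}}\right)^{a}\left(\frac{L}{2}\right)^{a/(a-1)}\geq K^{-1}L^{a/(a-1)+ua}.
\]
The last power is below $1+\eta$ for suitable $a$ and $u$.

\emph{Upper bound.} Let $y=(1-\varepsilon)x$ and $h:=y+L^{-u}\geq1$. Let $\xi_{n}$ be the largest drawdown of $Z$ within $[n,n+1]$. Each $\xi_{n}$ has the law of $D_{1}$. Since $D_{1}\leq Z_{1}^{\ast}-\inf_{t\leq1}Z_{t}$,
\[
\PP(D_{1}>h)\leq\PP(T_{y}\leq1)+\PP(Z_{1}^{\ast}>L^{-u})\leq KL.
\]
Let $E$ be the event that $\xi_{n}>he^{un}$ for some $n\geq0$. Then
\[
\PP(E)\leq K\sum_{n\geq0}\min\left(L,e^{-run}\right)\leq KL\left(1+\log(1/L)\right).
\]
Outside $E$, we have $D_{t}/\delta\leq\delta^{-1}\sum_{n\leq t}\xi_{n}\leq KL^{-u}e^{ut}$ for all $t$. Let $\kappa$ be as in \eqref{cover}, and take $ua<\kappa q$. By \eqref{upper:master} and Jensen's inequality,
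\[
\psi_{\delta}(x)\leq\PP(E)+KL^{-ua}\,\EE\left[e^{-(\kappa q-ua)T_{y}}\right]\leq\PP(E)+KL^{\kappa-ua-ua/q}.
\]
The last power exceeds $1-\eta$ for suitable $a$ and $u$.
\end{proof}

Theorem~\ref{thm:heavy} applies to the Cram\'er--Lundberg model whenever the claims have a finite moment of some positive order. No Cram\'er condition or regularity of the tail is needed, and $L$ is the compound geometric tail computed in \cite{GS}. The theorem also applies to dependent claims.

\begin{example}
Let $Z_{t}=ct-J_{t}$, where $c\geq0$ and the aggregate claims process $J$ is nondecreasing with stationary increments. Suppose that $\PP(J_{1}>x)=x^{-\gamma+o(1)}$ for some $\gamma>0$. Then
\[
e^{-q}\,\PP(J_{1}>x+c)\leq L(x)\leq\sum_{n\geq1}e^{-q(n-1)}\,n\,\PP(J_{1}>x/n),
\]
and both sides equal $x^{-\gamma+o(1)}$. Hence $V(x)=x^{-\gamma+o(1)}$, whatever the dependence between the claims. Without investment, dependence can change the power at which the ruin probability decays; compare Mikosch and Samorodnitsky \cite{MS}.
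\end{example}

\section{Explicit Decay Rates}\label{sec:rates}

We keep the setting of Section~\ref{sec:index} and compute $\log V$ for two classes of uncontrolled cash flows. By Theorem~\ref{thm:universal}, a fixed stake in the universal portfolio attains the rate in both cases.

\subsection{A Short-Memory Example}

The following is the counterpart, under optimal investment, of a theorem of Glynn and Whitt \cite{GW}. Apart from a bounded cost or premium rate, it asks only for a limiting cumulant generating function, of the kind available for many renewal, Cox and Hawkes models.

\begin{proposition}\label{prop:GE}
Suppose that, for some $c>0$, either $Z_{t}+ct$ is nondecreasing or $Z_{t}-ct$ is nonincreasing. Suppose that for $0\leq\gamma<\gamma_{0}$, the expectation $\EE[e^{-\gamma Z_{t}}]$ is finite for all $t$ and the limit
\[
k(\gamma):=\lim_{t\to\infty}t^{-1}\log\EE\left[e^{-\gamma Z_{t}}\right]
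\]
exists and is finite. If $k(\beta)=q$ for some $\beta\in(0,\gamma_{0})$ at which $k$ is differentiable, then $x^{-1}\log V(x)\to-\beta$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:GE}]
If $T_{x}\in[n,n+1)$, then $Z_{n}\leq c-x$ in the first case and $Z_{n+1}\leq c-x$ in the second. For $0<\gamma<\beta$, convexity gives $k(\gamma)<q$. Therefore
\begin{equation}\label{GE:upper}
L(x)\leq e^{q}\sum_{n\geq0}e^{-qn}e^{-\gamma(x-c)}\EE\left[e^{-\gamma Z_{n}}\right]\leq K_{\gamma}e^{-\gamma x}.
\end{equation}
Let $v:=k'(\beta)\geq q/\beta>0$. Under the probability with density proportional to $e^{-\beta Z_{t}}$, Chernoff's bound and differentiability at $\beta$ show that $-Z_{t}/t\to v$ in probability. For $0<\eta<v$ and $t=x/(v-\eta)$, it follows that
\[
L(x)\geq e^{-qt}\,\PP\left(|Z_{t}/t+v|<\eta\right)\geq\exp\left(-qt+k(\beta)t-\beta(v+\eta)t+o(t)\right).
\]
Letting $\eta\to0$, we conclude that $x^{-1}\log L(x)\to-\beta$.

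In the first case $D_{\zeta}\leq c\zeta$. In the second, $D_{\zeta}\leq c\zeta-\inf_{t\leq\zeta}Z_{t}$, and $-\inf_{t\leq\zeta}Z_{t}$ has the tail $L$. By \eqref{zeta:bound} and \eqref{GE:upper}, all $\Delta_{p}$ are finite. So Corollary~\ref{cor:asymp}(i) applies.
\end{proof}

\subsection{A Long-Memory Example}

Let $Z_{t}=ct+\Xi_{t}$, where $\Xi$ is a fractional Brownian motion with variance $t^{2H}$ and $1/2<H<1$. Without investment and for $c>0$, the logarithm of the ruin probability is of order $-x^{2-2H}$; see Duffield and O'Connell \cite{DO}. Optimal investment raises the power of $x$, and the drift $c$ disappears from the leading term.

\begin{proposition}\label{prop:fbm}
For every $c\in\mathbb{R}$ and $1/2<H<1$, as $x\to\infty$,
\begin{equation}\label{fbm}
-\log V(x)\sim\left(1+\frac{1}{2H}\right)\left(Hq^{2H}\right)^{\frac{1}{1+2H}}x^{\frac{2}{1+2H}}.
\end{equation}
\end{proposition}

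\begin{proof}[Proof of Proposition~\ref{prop:fbm}]
Let $n:=x^{2/(1+2H)}$, so that $n=o(x)$ and $x^{2}/n^{2H}=n$. The constant in \eqref{fbm} is
\[
I:=\min_{s>0}\left\{qs+\tfrac{1}{2}s^{-2H}\right\}.
\]
By the Borell--TIS inequality \cite[Theorem~2.1.1]{AT} and the Gaussian tail of $\Xi_{1}$, we have $\log\PP(\sup_{t\leq1}\Xi_{t}>z)\sim-z^{2}/2$. Up to time $sn$, the drift contributes only $o(x)$. Symmetry and self-similarity thus give, for each fixed $s>0$,
\[
\log\PP(T_{x}\leq sn)\sim-\tfrac{1}{2}s^{-2H}n.
\]
Since $L(x)\geq e^{-qsn}\PP(T_{x}\leq sn)$, we get $L(x)\geq e^{-(I+o(1))n}$. For $\eta>0$ and $j_{0}:=\lceil I/(q\eta)\rceil$,
\[
L(x)\leq e^{-In}+\sum_{j=1}^{j_{0}}e^{-q(j-1)\eta n}\,\PP(T_{x}\leq j\eta n)\leq e^{-(I-q\eta-o(1))n}.
\]
Hence $-\log L(x)\sim In$. Finally, $D_{\zeta}\leq|c|\zeta+2\sup_{t\leq\zeta}|\Xi_{t}|$ has all moments. By \eqref{zeta:bound}, Corollary~\ref{cor:asymp}(i) applies.
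\end{proof}

\end{document}
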